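\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The exact order of tangent vectors]{The exact order of proper and asymptotic tangent vectors needed for high-order optimality conditions in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $k\ge2$. We prove that the proper tangent sets and asymptotic tangent cones of orders at most $\lfloor k^2/4\rfloor+1$ to an arbitrary subset of the plane determine whether a point is a strict local minimizer of order $k$ of a $k$ times differentiable function. This order cannot be lowered, even for convex semialgebraic sets. If all slices of Gorokhovik's extended tangent cones may be used, order $k^2/4-O(k)$ is still needed. In $\mathbb R^3$ all slices of all orders do not determine even the quadratic growth of a linear function on a compact convex set. We also characterize the analytic functions of two variables for which the slices decide ordinary local minimality.
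\end{abstract}

\maketitle

\section{Introduction}

Tangent vectors allow one to study an optimization problem by examining its objective and its feasible set separately. The feasible set is replaced by local approximations, and the objective is tested on them. In this paper we ask what order of approximation is needed if no information about minimality of order $k$ is to be lost. We first fix notation and recall what is known.

The reference point is always the origin of a Euclidean space. Every feasible set $Q$ contains it, and every objective satisfies $f(0)=0$. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if $a_n=O(b_n)$ and $b_n=O(a_n)$. Relations between terms of sequences are understood to hold for large $n$. By $\ord q$ we denote the order of vanishing of a polynomial $q$ at zero. Put
\[
G_k(f,Q):=\liminf_{z\to0,\ z\in Q\setminus\{0\}}\frac{f(z)}{\|z\|^k},
\]
with the value $+\infty$ if $0$ is isolated in $Q$. The origin is \emph{a strict local minimizer of order $k$} of $f$ over $Q$ if $G_k(f,Q)>0$; see \cite{Stud,Ward}. The general characterization of such points in \cite{Stud} uses directional derivatives of the sum of $f$ and the indicator function of $Q$, so it does not separate $f$ from $Q$.

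Proper tangent sets of arbitrary order go back to Hoffmann and Kornstaedt \cite{HK}. They may be empty already at the second order. For this reason Cambini, Martein and Vlach \cite{CMV} and Penot \cite{Penot98} added the asymptotic second-order tangent cone. In finite dimensions the two objects give closely matching necessary and sufficient conditions of second order; for later developments see \cite{GYZ,Le,OYZ,Penot17}. For semialgebraic or semianalytic data, orders of growth can be tested along curves \cite{GM,Pham}, but this rests on curve selection, which fails for general sets.

Gorokhovik \cite{Gor} introduced extended tangent cones of every order to an arbitrary set. He divided them into slices, among which are the proper tangent set, the asymptotic tangent cone and the zero slice, and he derived necessary conditions of every order from the first two. To our knowledge, it has not been determined whether these objects carry enough information for conditions that are both necessary and sufficient, or what order would be required.

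In Section 2 we collect the properties of the slices that we need. In Section 3 we prove that for every $Q\subset\mathbb R^2$, every $k\ge2$ and every $k$ times differentiable $f$, the number $G_k(f,Q)$ is the minimum of a directional derivative of $f$ over the proper and asymptotic tangent vectors of orders at most
\[
\lfloor k^2/4\rfloor+1 .
\]
If $f^{(\mu)}(0)\ne0$ for some $1\le\mu\le k/2$, then order $\mu(k-\mu)+1$ is enough. In Section 4 we show that each of these numbers is exact. Thus order $k$ is enough for all objectives only when $k\le3$. We also show that the zero slices can save at most $O(k)$ orders, and that in dimension three no order is enough, even for $k=2$ and convex problems. In Section 5 we treat ordinary local minimizers of analytic functions in the plane.

Our main tool is the Newton--Puiseux theorem \cite[Chapter 2]{Wall}. The idea of locating an arc by its orders of contact with the Puiseux roots of a function is that of Kuo and Lu \cite{KL}, and it is well known that irrational powers and flat perturbations escape analytic arcs. Here the location must be expressed, for an arbitrary sequence, by a single tangent vector of small order.

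\section{Tangent elements of high order}

We record a collection of directions $(h_1,\dots,h_{s-1})$ as the polynomial curve $p(t)=th_1+\dots+t^{s-1}h_{s-1}$. Its coordinates are denoted by $p_1,p_2,\dots$, and those of a vector $w$ by $w^{(1)},w^{(2)},\dots$.

\begin{definition}[cf. {\cite[Section 2]{Gor}}]
\emph{An element of order} $s\ge1$ is a tuple $\sigma=(s,p,w,\alpha)$, where $p$ is a polynomial curve of degree less than $s$ with $p(0)=0$, $w$ is a vector, and $\alpha\in[0,\infty]$. A sequence $(z_n)$ \emph{follows} $\sigma$ if there are $t_n\to0_+$, $\rho_n>0$ and $w_n\to w$ such that
\begin{equation}\label{follow}
z_n=p(t_n)+\rho_nw_n,\qquad \rho_n=o(t_n^{s-1}),\qquad \rho_n/t_n^s\to\alpha .
\end{equation}
The element is \emph{tangent} to $Q$ if some sequence in $Q$ follows it. The set of all $w$ for which $(s,p,w,\alpha)$ is tangent to $Q$ is \emph{the slice} $T^s_\alpha Q(p)$.
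\end{definition}

The union of the slices over $\alpha$ is the extended tangent cone of order $s$. The slice $T^s_1Q(p)$ is \emph{the proper tangent set}, and the slices with $0<\alpha<\infty$ are its dilates. The slice $T^s_\infty Q(p)$ is \emph{the asymptotic tangent cone}, and $T^s_0Q(p)$ is \emph{the zero slice}. For $s=1$ every slice is the contingent cone. When we say that two sets have the same slices of some kind, we mean equality for every $p$.

\begin{proposition}\label{compare}
If \eqref{follow} holds and $\sigma$ is not tangent to $Q'$, then $\rho_n=O(\dist(z_n,Q'))$. In particular, $z_n\notin Q'$ and
\[
z_n=p(t_n)+O(\dist(z_n,Q')).
\]
\end{proposition}

\begin{proof}
Otherwise, along a subsequence, there are $z_n'\in Q'$ with $z_n'-z_n=o(\rho_n)$. Replacing $z_n$ by $z_n'$ changes $w_n$ by $o(1)$, so $(z_n')$ follows $\sigma$.
\end{proof}

In the rest of this section we work in the plane. A sequence $(x_n,y_n)$ is called \emph{horizontal} if $x_n\to0_+$ and $y_n=o(x_n)$.

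\begin{definition}
Let $1\le M<s$ be integers, let $q(t)=\sum_{M<i<s}q_it^i$ be a real polynomial, and let $\lambda\in[-\infty,\infty]$. \emph{The cell} $K(M,s,q,\lambda)$ \emph{of order} $s$ consists of all sequences $(x_n,y_n)$ such that $x_n\to0_+$,
\[
y_n-q(x_n^{1/M})=o(x_n^{(s-1)/M})\quad\text{and}\quad
\frac{y_n-q(x_n^{1/M})}{x_n^{s/M}}\to\lambda .
\]
\end{definition}

Members of a cell are horizontal, and their subsequences belong to the same cell. For given $M$ and $s$, any member determines $q$ and $\lambda$.

\begin{proposition}\label{cell}
Let $p(t)=(t^M,q(t))$. Put $(w,\alpha)=(\lambda e_2,1)$ if $\lambda$ is finite, and $(w,\alpha)=(\pm e_2,\infty)$ if $\lambda=\pm\infty$. A sequence belongs to $K(M,s,q,\lambda)$ if and only if it follows $(s,p,w,\alpha)$.
\end{proposition}

\begin{proof}
For a member of the cell take $t_n=x_n^{1/M}$, with $\rho_n=t_n^s$ if $\lambda$ is finite and $\rho_n=|y_n-q(t_n)|$ otherwise. Conversely, \eqref{follow} gives $x_n=t_n^M+o(\rho_n)\sim t_n^M$. The derivative of $x\mapsto q(x^{1/M})$ tends to zero as $x\to0_+$, so $q(x_n^{1/M})=q(t_n)+o(\rho_n)$. Hence $y_n-q(x_n^{1/M})=\rho_n(w^{(2)}+o(1))$, which gives both relations.
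\end{proof}

\begin{proposition}\label{irr}
Let $H=[0,1]\times\{0\}$ and $\Gamma_\gamma=\{(x,x^\gamma)\mid0\le x\le1\}$, where $\gamma>1$ is irrational. An element that is not tangent to $H$ is tangent to $\Gamma_\gamma$ if and only if $p_2=0$, $p_1(t)\sim ct^M$ for some $c>0$ and $M\ge1$, $w^{(2)}>0$, and either
\[
\alpha=\infty,\ \ s-1<M\gamma<s\qquad\text{or}\qquad \alpha=0,\ \ M\gamma>s .
\]
\end{proposition}

\begin{proof}
Let $(x_n,x_n^\gamma)$ follow the element. By Proposition \ref{compare}, $\rho_n=O(x_n^\gamma)$. Hence $x_n>0$ and $x_n\sim p_1(t_n)\sim ct_n^M$. If $p_2\ne0$, then $p_2(t_n)\sim x_n^\gamma$ because $\rho_n=o(t_n^{s-1})$, and $M\gamma$ would be an integer. So $p_2=0$ and $x_n^\gamma=\rho_nw_n^{(2)}$. It follows that $w^{(2)}>0$ and $\rho_n\asymp t_n^{M\gamma}$, which gives the alternative.

Conversely, take any $t_n\to0_+$ and put $\rho_n=p_1(t_n)^\gamma/w^{(2)}$ and $x_n=p_1(t_n)+\rho_nw^{(1)}$. Then $x_n\sim p_1(t_n)$, so $(x_n,x_n^\gamma)$ follows the element.
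\end{proof}

\section{High-order optimality conditions in the plane}

Let $E_N(Q)$ be the set of elements tangent to $Q$ that have order at most $N$, $\alpha\in\{1,\infty\}$ and $(p,w)\ne(0,0)$. A sequence following such an element $\sigma$ has nonzero terms, and we put
\[
D_kf(\sigma):=\sup\Big\{\limsup_{n\to\infty}\frac{f(z_n)}{\|z_n\|^k}\ \Big|\ (z_n)\subset\mathbb R^2\text{ follows }\sigma\Big\}.
\]
The set $Q$ does not enter this definition. For a $k$ times differentiable $f$, the value depends only on $\sigma$ and the Taylor polynomial of $f$ of degree $k$. For instance, if $\sigma=(k,p,w,1)$, $\|h_1\|=1$ and $f(p(t))=O(t^k)$, it is the coefficient of $t^k$ in $f(p(t)+t^kw)$, which is the expression in \cite[(3.3)]{Gor}.

Throughout this section $k\ge2$, the function $f:\mathbb R^2\to\mathbb R$ is $k$ times Fr\'echet differentiable at $0$, and $\mu$ is an integer with $1\le\mu\le k/2$ such that
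\begin{equation}\label{mu}
\mu=\lfloor k/2\rfloor\qquad\text{or}\qquad f^{(\mu)}(0)\ne0 .
\end{equation}
We put $N:=\mu(k-\mu)+1$. The first choice in \eqref{mu} is always available and gives $N=\lfloor k^2/4\rfloor+1$.

\begin{proposition}\label{key}
Let $z_n=(x_n,y_n)$ be a horizontal sequence and $c$ a real number with $\limsup f(z_n)/x_n^k<c$. Then some subsequence belongs to a cell of order at most $N$, every member $(x_n',y_n')$ of which satisfies $\limsup f(x_n',y_n')/(x_n')^k\le c$.
\end{proposition}

\begin{proof}
We pass to subsequences without changing notation. Let $P$ be the Taylor polynomial of $f$ of degree $k$, and let
\[
F(x,y):=P(x,y)-cx^k+y^{k+1}.
\]
Along every horizontal sequence $f=F+cx^k+o(x^k)$. Hence $F(z_n)\le-\varepsilon x_n^k$ for some $\varepsilon>0$. It suffices to find a cell of order at most $N$ that contains a subsequence of $(z_n)$ and along whose members $F\le0$.

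\smallskip
\emph{Step 1: the roots.} Since $F$ is monic in $y$, the Newton--Puiseux theorem gives, for small $x>0$,
\begin{equation}\label{factor}
F(x,y)=\prod_{i=1}^{k+1}(y-\varphi_i(x)),
\end{equation}
where the roots $\varphi_i$ are convergent Puiseux series with complex coefficients and nonnegative exponents. All factors are bounded along $(z_n)$. So there is $\varepsilon'>0$ such that
\begin{equation}\label{product}
\prod_{\chi\in\Psi}|y_n-\chi(x_n)|\ge\varepsilon'x_n^k
\quad\text{for every set $\Psi$ of distinct roots.}
\end{equation}

Call a root \emph{real} if its coefficients are real, and \emph{horizontal} if it is $o(x)$. The roots that are not real occur in complex conjugate pairs and contribute a nonnegative factor to \eqref{factor}. If a real root $\chi$ is not horizontal, then $y-\chi(x)$ has the same sign along all horizontal sequences. Therefore $F\le0$ along every horizontal sequence that lies strictly on the same side as $(z_n)$ of each real horizontal root. If there are no such roots, we may take the cell $K(1,2,0,\lambda)$, where $\lambda$ is a limit point of $y_n/x_n^2$. From now on we assume that such roots exist.

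The \emph{index} of a root $\varphi$ is the least $m\ge1$ such that $\varphi$ is a power series in $x^{1/m}$. Replacing $x^{1/m}$ by $\zeta x^{1/m}$, where $\zeta^m=1$, gives $m$ distinct roots $\varphi_\zeta$, the \emph{conjugates} of $\varphi$. They have the same exponents as $\varphi$.

Suppose that $\varphi$ is horizontal. Then $|y_n-\varphi_\zeta(x_n)|=o(x_n)$ for each $\zeta$, and \eqref{product} gives $m<k$. Moreover, $F(x,ax)=O(x^m)$ for every real $a$ by \eqref{factor}. If $f^{(\mu)}(0)\ne0$, the homogeneous part of $F$ of degree $\mu$ is nonzero, and so $m\le\mu$. Thus, in both cases of \eqref{mu}, the index $m$ of any horizontal root satisfies
\begin{equation}\label{index}
m+1\le m(k-m)+1\le N .
\end{equation}

\smallskip
\emph{Step 2: the distance to the nearest root.} We may assume that one root $\varphi$ minimizes $|y_n-\varphi(x_n)|$ among the real horizontal roots for all $n$, and that $d_n:=y_n-\varphi(x_n)$ has constant sign. Let $d_n>0$; the other case is symmetric. Let $m$ be the index of $\varphi$, and put $t_n=x_n^{1/m}$ and $J=m(k-m)+1$.

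Each conjugate of $\varphi$ is $O(x^{(m+1)/m})$. Hence \eqref{product} gives
\[
t_n^{mk}=O\big(d_n(d_n+t_n^{m+1})^{m-1}\big).
\]
If $d_n=o(t_n^J)$ along a subsequence, then, as $J\ge m+1$, the right side would be $o(t_n^{J+m^2-1})=o(t_n^{mk})$ along it. Consequently,
\begin{equation}\label{lower}
\liminf d_n/x_n^{J/m}>0 .
\end{equation}

\smallskip
\emph{Step 3: construction of cells.} The real roots are linearly ordered by their values at small $x>0$. If there are real horizontal roots above $\varphi$, let $\psi$ be the lowest of them, and write $\psi(x)-\varphi(x)\sim bx^\theta$ with $b>0$. By the choice of $\varphi$,
\begin{equation}\label{half}
0<d_n\le\tfrac12\big(\psi(x_n)-\varphi(x_n)\big).
\end{equation}
By Step 1, we need a cell whose members lie strictly above $\varphi$ and, if $\psi$ exists, strictly below $\psi$.

Let $M$ be any multiple of $m$, and $L$ any integer with $\liminf d_n/x_n^{L/M}>0$. Since $d_n=o(x_n)$, we have $L>M$. Pass to a subsequence along which $d_n/x_n^{j/M}$ has a limit in $[0,\infty]$ for each $j=M,\dots,L$. Let $S$ be the first $j$ for which the limit is not zero. Then $M<S\le L$ and
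\begin{equation}\label{window}
d_n=o(x_n^{(S-1)/M}),\qquad d_n/x_n^{S/M}\to\nu\in(0,\infty].
\end{equation}
Write $\varphi(t^M)=\sum_{i>M}a_it^i$. The sequences $(x_n',y_n')$ with $x_n'\to0_+$ for which $d_n':=y_n'-\varphi(x_n')$ and $x_n'$ satisfy \eqref{window} form the cell
\[
K\Big(M,\ S,\ \sum_{M<i<S}a_it^i,\ a_S+\nu\Big).
\]
Its members lie strictly above $\varphi$. We claim that they also lie strictly below $\psi$, unless
\begin{equation}\label{bad}
S-1<M\theta<S .
\end{equation}
Indeed, if $\nu<\infty$, the ratio $d_n'/(\psi(x_n')-\varphi(x_n'))$ has the same limit for all members, namely $\lim_{x\to0_+}(\nu/b)x^{S/M-\theta}$. This limit is at most $1/2$ by \eqref{half}. If $\nu=\infty$, then \eqref{half} forces $M\theta<S$. When \eqref{bad} fails we thus have $M\theta\le S-1$, and the ratio tends to zero for all members.

Apply this construction with $M=m$ and $L=J$, as \eqref{lower} permits, and denote the resulting order by $s$. By \eqref{index}, $s\le N$. This finishes the proof, unless $\psi$ exists and $s-1<m\theta<s$.

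\smallskip
\emph{Step 4: the remaining case.} Let $s-1<m\theta<s$. Denote the index of $\psi$ by $m'$, and put $g=\gcd(m,m')$. The exponent $\theta$ occurs in $\psi$ but not in $\varphi$, so the two roots have no common conjugate. They have the same terms with exponents at most $(s-1)/m$. These exponents therefore lie in
\[
\tfrac1m\mathbb Z\cap\tfrac1{m'}\mathbb Z=\tfrac1g\mathbb Z .
\]
Hence the $m/g$ conjugates $\varphi_\zeta$ with $\zeta^{m/g}=1$ retain these terms, and for each of them
\[
|y_n-\varphi_\zeta(x_n)|\le d_n+O(x_n^{s/m})=o(x_n^{(s-1)/m}).
\]
Apply \eqref{product} to these $m/g$ roots together with the $m'$ conjugates of $\psi$, each of which contributes $o(x_n)$. We obtain $x_n^k=o(x_n^{(s-1)/g+m'})$. Thus $s-1<g(k-m')$, that is,
\[
s\le g(k-m').
\]
Now repeat the construction of Step 3 with $M=mm'/g$ and $L=sm'/g$. This is allowed because $L/M=s/m$. This time $M\theta$ is an integer, so \eqref{bad} cannot hold. The order of the new cell is at most $L\le m'(k-m')$, which is less than $N$ by \eqref{index} applied to $\psi$.
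\end{proof}

\begin{theorem}\label{main}
Let $Q$ be any subset of $\mathbb R^2$ containing $0$, and let $f$ be $k$ times Fr\'echet differentiable at $0$, where $k\ge2$. Then, with $N=\lfloor k^2/4\rfloor+1$ and $\min\varnothing=+\infty$,
\begin{equation}\label{formula}
G_k(f,Q)=\min_{\sigma\in E_N(Q)}D_kf(\sigma).
\end{equation}
If $f^{(\mu)}(0)\ne0$ for some $1\le\mu\le k/2$, then \eqref{formula} holds with $N=\mu(k-\mu)+1$. In particular, it holds with $N=k$ if $f'(0)\ne0$.
\end{theorem}

\begin{proof}
Put $\ell=G_k(f,Q)$. By the definitions, $\ell\le D_kf(\sigma)$ for all $\sigma\in E_N(Q)$. This settles the case $\ell=+\infty$. Otherwise choose $z_n\in Q\setminus\{0\}$ such that $z_n\to0$, $f(z_n)/\|z_n\|^k\to\ell$ and $z_n/\|z_n\|$ converges. After a rotation the sequence is horizontal. Note that $\|z\|\sim x$ along horizontal sequences.

Take real numbers $c_i$ strictly decreasing to $\ell$. Apply Proposition \ref{key} with $c=c_1,c_2,\dots$, each time to the subsequence obtained at the previous stage. This gives cells $K_i=K(M_i,s_i,q_i,\lambda_i)$ with $M_i<s_i\le N$. Some pair $(M_i,s_i)$ occurs infinitely often. Any two of the cells with this pair have a common member, and so they coincide. By Proposition \ref{cell}, the element $\sigma$ of this cell belongs to $E_N(Q)$ and satisfies $D_kf(\sigma)\le c_i$ for infinitely many $i$. Hence $D_kf(\sigma)=\ell$.
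\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main} the following hold.
\begin{enumerate}
\item[(a)] The origin is a strict local minimizer of order $k$ if and only if $D_kf(\sigma)>0$ for all $\sigma\in E_N(Q)$.
\item[(b)] One has $f(z)\ge-o(\|z\|^k)$ on $Q$ if and only if $D_kf(\sigma)\ge0$ for all $\sigma\in E_N(Q)$.
\item[(c)] If $Q$ and $Q'\subset\mathbb R^2$ have the same proper tangent sets and asymptotic tangent cones of orders at most $N$, then $G_k(f,Q)=G_k(f,Q')$.
\end{enumerate}
\end{corollary}

\begin{example}
The asymptotic cones of order greater than two cannot be omitted. Let $f=x^3-y^2$ and $Q_\gamma=H\cup\Gamma_\gamma$, where $\gamma\in(1,2)$ is irrational. By Proposition \ref{irr}, the proper tangent sets of $Q_\gamma$ of all orders are those of $H$, and its slices of order at most two do not depend on $\gamma$. Yet the origin is a strict local minimizer of order three if $\gamma>3/2$, and is not a local minimizer if $\gamma<3/2$.

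In the latter case the necessary conditions of \cite[Theorem 1]{Gor} hold at every order, because $f'(0)=0$ and the origin minimizes $f$ over $H$. Corollary \ref{cor}(b) rejects the origin: the element $\sigma=(3,(t^2,0),e_2,\infty)$ is tangent to $Q_\gamma$, and $D_3f(\sigma)=-\infty$.
\end{example}

\section{Sharpness of the order and of the dimension}

Each theorem of this section gives an objective and two sets $Q'\subset Q$ that share certain slices. The origin is a strict local minimizer of the stated order over $Q'$ and is not a local minimizer over $Q$. Consequently, no necessary condition that uses the set only through these slices can reject the origin for $Q$, and no such sufficient condition can accept it for $Q'$. This is so however the condition uses the objective.

\begin{theorem}\label{sharp}
Let $k\ge2$, $1\le\mu\le k/2$, $N=\mu(k-\mu)+1$ and $f=y^\mu-x^{\mu+1}$. There are compact convex semialgebraic sets $Q'\subset Q\subset\mathbb R^2$ with the same proper tangent sets and asymptotic tangent cones of all orders less than $N$, such that $G_k(f,Q')>0$ and the origin is not a local minimizer of $f$ over $Q$.
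\end{theorem}

\begin{proof}
Put $\varphi_\pm(x)=(x^{\mu+1}\pm\frac12x^k)^{1/\mu}$. Each of these functions is $x^{1+1/\mu}$ times an analytic function that is positive at zero. Both are therefore convex and at most $1$ on some interval $[0,\varepsilon]$ with $\varepsilon\le1/2$. Let
\begin{align*}
Q'&=\{(x,y)\mid0\le x\le\varepsilon,\ \varphi_+(x)\le y\le1\},\\
Q&=\{(x,y)\mid0\le x\le\varepsilon,\ \varphi_-(x)\le y\le1\}.
\end{align*}
On the graph of $\varphi_-$ we have $f=-x^k/2$. On $Q'$ we have $f\ge x^k/2$, and at points of $Q'$ with $y\ge x$ also $f\ge(1-x)y^\mu\ge y^k/2$. Thus $f\ge\frac12\max(x,y)^k$ on $Q'$.

Suppose that a sequence $(x_n,y_n)$ in $Q$ follows an element with $s<N$ and $\alpha\in\{1,\infty\}$ that is not tangent to $Q'$. Since $\varphi_+-\varphi_-=O(x^{k-\mu+1/\mu})$, Proposition \ref{compare} gives
\[
\varphi_-(x_n)\le y_n<\varphi_+(x_n),\qquad \rho_n=O(x_n^{N/\mu}).
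\]
If $k=2$, then $s=1$ and $p=0$, so $x_n=O(\rho_n)=O(x_n^2)$, which is impossible. If $k\ge3$, then $N>\mu+1$, so $p_1(t_n)\sim x_n$ and $p_2(t_n)\sim y_n\sim x_n^{1+1/\mu}$. Hence $\mu\ord p_2=(\mu+1)\ord p_1$, and $\mu$ divides $\ord p_1$. It follows that $x_n=O(t_n^\mu)$ and $\rho_n=O(t_n^N)=o(t_n^s)$. This contradicts $\alpha\ne0$.
\end{proof}

So every value of $N$ in Theorem \ref{main} is the least possible. The zero slices need separate treatment, because a zero slice of order $s$ registers deviations from $p(t)$ that are arbitrarily smaller than $t^s$.

\begin{theorem}\label{zero}
Let $k\ge5$, $b=\lfloor(k-1)/2\rfloor$ and $f=(y^b-x^{b+1})(y^{b-1}-x^b)$. There are compact sets $Q'\subset Q\subset\mathbb R^2$ with the same slices $T^s_\alpha$ for all $s<b^2$ and all $\alpha\in[0,\infty]$, such that $G_k(f,Q')>0$ and the origin is not a local minimizer of $f$ over $Q$.
\end{theorem}

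\begin{proof}
Put $\beta_1=(b+1)/b$ and $\beta_2=b/(b-1)$, and fix an irrational $\gamma\in(\beta_1,\beta_2)$. Let
\[
Q'=\{(x,y)\in[0,1]^2\mid y\le\tfrac12x^{\beta_2}\ \text{ or }\ y\ge2x^{\beta_1}\},\qquad Q=Q'\cup\Gamma_\gamma .
\]
On $\Gamma_\gamma$ the two factors of $f$ have opposite signs for $0<x<1$. On $Q'$ they have the same sign, and the modulus of each is at least half of the larger of its two monomials. Hence $f\ge\frac14\max(x,y)^{2b+1}$ on $Q'$, and $2b+1\le k$.

Suppose that an element of order $s$ is tangent to $Q$ but not to $Q'$. It is then tangent to $\Gamma_\gamma$ and not to $H$, so it has the form given in Proposition \ref{irr}, with $M\le s-1$. Let $I=((s-1)/M,s/M)$ if $\alpha=\infty$, and $I=(s/M,\infty)$ if $\alpha=0$. By the same proposition, the element is tangent to $\Gamma_{\gamma'}$ for every irrational $\gamma'\in I$. If $\gamma'\notin[\beta_1,\beta_2]$, then $\Gamma_{\gamma'}$ lies in $Q'$ near the origin. Therefore $I\subset[\beta_1,\beta_2]$.

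This forces $\alpha=\infty$ and $1/M\le\beta_2-\beta_1=1/(b(b-1))$. Hence $s-1\ge M\beta_1\ge b^2-1$, that is, $s\ge b^2$.
\end{proof}

Thus, when all slices are allowed and $k\ge5$, the least sufficient order lies between $\lfloor(k-1)/2\rfloor^2$ and $\lfloor k^2/4\rfloor+1$. We do not determine its exact value. The next theorem shows that the restriction to the plane cannot be removed.

\begin{theorem}\label{space}
There are compact convex sets $Q'\subset Q$ in the space $\mathbb R^3$ of points $(x,y,u)$ with the same slices $T^s_\alpha$ for all $s\ge1$ and all $\alpha\in[0,\infty]$, such that
\[
G_2(u,Q')>0\qquad\text{and}\qquad G_k(u,Q)=0\quad\text{for all }k .
\]
For $f=u-x^2/2$, the origin is a strict local minimizer of order two over $Q'$ and is not a local minimizer over $Q$.
\end{theorem}

\begin{proof}
The function $y\ln^2y$ is concave on $(0,1/e]$, so the set
\[
A=\{(0,0)\}\cup\{(x,y)\mid0<y\le1/e,\ 0\le x\le y\ln^2y\}
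\]
is compact and convex. The function $ye^{-x/y}$ is convex for $y>0$, being the perspective of $e^{-x}$. Hence $\omega(x,y)=(ye^{-x/y})^{3/2}$, with $\omega(0,0)=0$, is continuous and convex on $A$. Let
\begin{align*}
Q&=\{(x,y,u)\mid(x,y)\in A,\ \omega(x,y)\le u\le1\},\\
Q'&=\{(x,y,u)\in Q\mid u\ge x^2+y^2\}.
\end{align*}
On $Q'$ we have $u\ge\frac12(x^2+y^2+u^2)$ and $f\ge u/2$. On $Q$ we have $u\ge0$. Along the curve $x=y\ln^2y$, $u=\omega(x,y)$, which lies in $Q$,
\[
u=y^{3/2}e^{-\frac32\ln^2y}=o(y^k)\quad\text{for all }k,
\]
and $f<0$ for small $y$. This proves the assertions about the objectives.

Suppose that a sequence $z_n=(x_n,y_n,u_n)$ in $Q$ follows an element that is not tangent to $Q'$. By Proposition \ref{compare}, $z_n\notin Q'$. Hence $y_n>0$ and
\[
\omega(x_n,y_n)\le u_n<x_n^2+y_n^2\le2y_n^2\ln^4y_n .
\]
Dividing by $y_n^{3/2}$, we see that $x_n/y_n\to\infty$. Raising $u_n$ to $x_n^2+y_n^2$, we see that $\dist(z_n,Q')=o(y_n)$. Proposition \ref{compare} now gives $p_1(t_n)\sim x_n$ and $p_2(t_n)\sim y_n$. So $x_n/y_n\asymp t_n^{-j}$ for an integer $j$, which must be positive. But $x_n/y_n\le\ln^2y_n=O(\ln^2t_n)$, a contradiction.
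\end{proof}

The same proof applies to $Q\times\{0\}$ and $Q'\times\{0\}$ in any higher dimension.

\section{Ordinary local minimizers and the zero slice}

We return to the plane and drop the requirement of a finite order of growth. Let $f\not\equiv0$ be real analytic near the origin. By the Weierstrass preparation and Newton--Puiseux theorems, in any linear coordinates and for small $x>0$ and $|y|$,
\begin{equation}\label{weier}
f(x,y)=x^l\,U(x,y)\prod_{i=1}^r(y-\varphi_i(x)),
\end{equation}
where $U$ is analytic, $U(0,0)\ne0$, and the $\varphi_i$ are convergent Puiseux series vanishing at zero. If $\varphi$ is a real root, $L$ is large and $\varepsilon$ is small, then $f$ has a constant nonzero sign on each of the strips
\[
V_\pm=\{(x,y)\mid0<x<\varepsilon,\ 0<\pm(y-\varphi(x))<x^L\}.
\]
In a punctured neighborhood of the origin, the boundary of $\{f<0\}$ consists of finitely many half-branches. After a rotation, each is the graph over $x>0$ of a real root $\varphi=o(x)$ for which $f<0$ on $V_+$ or on $V_-$. We call a half-branch \emph{polynomial} if it is traced, for small $t>0$, by a polynomial curve $p(t)$ with $p(0)=0$.

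\begin{theorem}\label{plain}
For such a function $f$ the following are equivalent.
\begin{enumerate}
\item[(a)] Whenever two closed subsets of $\mathbb R^2$ containing $0$ have the same slices $T^s_\alpha$ for all $s\ge1$ and $\alpha\in[0,\infty]$, the origin is a local minimizer of $f$ over both or over neither.
\item[(b)] Every half-branch of the boundary of $\{f<0\}$ at the origin is polynomial.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (b). Let $Q$ and $Q'$ have the same slices, and let $z_n=(x_n,y_n)\in Q$, $z_n\to0$ and $f(z_n)<0$. We show that the origin is not a local minimizer over $Q'$. If $G_k(f,Q)<0$ for some $k\ge2$, this follows from Corollary \ref{cor}(c).

Otherwise $f(z_n)=o(\|z_n\|^k)$ for all $k$. After passing to a subsequence and rotating, we may assume that $(z_n)$ is horizontal and that the same factor $y_n-\varphi(x_n)$ of \eqref{weier} has the least modulus for all $n$. This factor is $o(x_n^k)$ for all $k$. Hence $\varphi$ is real and $\varphi=o(x)$. By symmetry we may assume that $\rho_n:=y_n-\varphi(x_n)>0$. Then $z_n\in V_+$, so $f<0$ on $V_+$.

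By (b), the graph of $\varphi$ is traced by a polynomial curve $p$, with $p_1(t)\sim ct^M$ and $c>0$. Take $s>\max(\deg p,ML)$, and define $t_n\to0_+$ by $p_1(t_n)=x_n$. Then $z_n=p(t_n)+\rho_ne_2$ follows $(s,p,e_2,0)$. So some sequence $(x_n',y_n')=p(t_n')+\rho_n'w_n'$ in $Q'$ follows this element too. We have $x_n'=p_1(t_n')+o(\rho_n')$, and $\varphi$ is Lipschitz near zero. Therefore
\[
y_n'-\varphi(x_n')\sim\rho_n'=o\big((x_n')^L\big).
\]
These points of $Q'$ lie in $V_+$, which proves (a).

Assume (a), and write a given half-branch as the graph of $\varphi=o(x)$ with, say, $f<0$ on $V_+$. For a small $\delta>0$ let
\[
Q'=\{(x,\varphi(x))\mid0\le x\le\delta\},\qquad
Q=Q'\cup\{(x,\varphi(x)+e^{-1/x})\mid0<x\le\delta\}.
\]
The origin is a local minimizer over $Q'$ but not over $Q$. By (a), some sequence $z_n=(x_n,y_n)$ in $Q$ follows an element that is not tangent to $Q'$. Proposition \ref{compare} gives $z_n=p(t_n)+O(e^{-1/x_n})$. Hence $p_1(t_n)\sim x_n$ and
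\[
p_2(t_n)-\varphi(p_1(t_n))=O(e^{-1/x_n})=o(t_n^j)\quad\text{for all }j .
\]
The function $p_2(t)-\varphi(p_1(t))$ is a convergent Puiseux series in $t$, so it vanishes identically. Thus $p$ traces the half-branch.
\end{proof}

\begin{example}
The slices decide local minimality over every closed planar set for $f=y-x^2$. They do not for $f=y-x^2-y^2$. Indeed, this function changes sign across a circle, and a nonconstant polynomial curve, being unbounded, cannot satisfy the equation of a circle identically.
\end{example}

\end{document}
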